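# Two covariates let a binary instrument from an auxiliary dataset identify heterogeneous treatment effects in separable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one dataset records an instrument, a treatment and covariates, while another records the treatment, the covariates and an outcome. Shuai, Luo, Li and He identified a homogeneous effect of a continuous treatment in this design, using a known functional form and a restriction on the confounders. We identify heterogeneous effects of binary and continuous treatments with neither. The instrument is binary, the treatment is monotone in a latent rank, and the unobservables are independent of the instrument and covariates. Covariates affect each potential outcome through an unknown smooth shift and the variance of an optional normal noise. They must also move the two instrument-specific first stages separately, subject to an overlap condition and a nondegeneracy condition that involve only the auxiliary data. The law of each potential outcome given covariates and rank is then identified over the ranks that the design reaches. This holds for every confounding distribution that is continuous in the rank, with no moment or completeness assumption. None of the three design conditions can be dropped. For binary treatments we also give an estimator that is consistent over compact classes.

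## 1. Introduction

Instrumental variables are a standard remedy for unmeasured confounding. When effects differ between individuals, and individuals select treatment according to their gains, the usual targets are the local average and marginal treatment effects (Imbens and Angrist, 1994; Heckman and Vytlacil, 2005). Control functions give analogous parameters for continuous treatments (Imbens and Newey, 2009). The standard formulas for these parameters compare outcomes across values of the instrument.

Often no dataset permits that comparison. A genotype may have been measured in a study of the exposure, but not in the cohort where the outcome was followed. Two-sample methods do not apply, because they need a sample containing both instrument and outcome (Angrist and Krueger, 1992; Sun and Miao, 2022). The method of Li et al. (2024) for binary treatments also needs such a sample.

Shuai et al. (2023) showed that an instrument–treatment sample can be combined with a treatment–outcome sample instead. Their treatment is continuous, its effect is the same for everyone and has a known form, and two conditional expectations of unobservables are assumed proportional. They list binary treatments and nonparametric identification as open problems. For binary treatments, they point to the lack of a counterpart to their proportionality assumption.

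In this paper we show that no counterpart is needed if a binary instrument is accompanied by suitable variation in two covariates. We work in a separable model, in which the unobservables are independent of the instrument and the covariates. Covariates may affect the outcome and modify the treatment effect through unknown smooth functions. For a binary treatment and a completely randomized instrument, we require that the two instrument-specific propensity scores range over a connected planar region, and that their ranges overlap. Theorem 1 then identifies the marginal treatment effect on those ranges, and the law of the outcome given the unrecorded instrument. The same theorem covers continuous treatments. Apart from a continuity requirement, it has no exceptional error distributions: normal errors, infinite moments and the absence of confounding are all allowed.

The central idea is that, given treatment and covariates, the outcome follows a two-component mixture. The auxiliary data supply the weights, and also one index on which each component depends. The mixture is seen only after an unknown shift, which may differ at every covariate value. Theorem 2 shows that this shift is unique up to a constant. Its proof uses algebraic dependence on a finite grid of covariate values to reduce the problem to a solvable functional equation.

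Several earlier ideas are close to ours. Brinch et al. (2017) use covariates and separability to trace out marginal effects from a binary instrument that is observed with the outcome. Pan et al. (2024), building on Escanciano et al. (2016), dispense with instruments by assuming linear outcome regressions; ours are nonparametric. Identification through distributional features goes back to Reiersøl (1950), and underlies the linear-model methods of Ebbes et al. (2005) and Lewbel (2012). Mixtures with known or varying weights yield bounds in Cross and Manski (2002) and Henry et al. (2014), and Kédagni (2023) applies mixture arguments to an observed proxy for a latent instrument. To our knowledge, point identification of heterogeneous effects in the present design is new.

Section 2 gives the model and Section 3 the identification results. Section 4 treats estimation. Section 5 considers multivalued instruments and discrete outcomes, and Section 6 discusses limitations. All proofs are in the Supplementary Material at the end.

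## 2. Notation and Model

Let $Z\in\{0,1\}$ be the instrument, $A$ the treatment, $Y$ a real outcome, and $X$ a covariate vector with support $\mathcal X$. The auxiliary dataset $\mathcal O_1$ contains $n_1$ independent draws of $(Z,A,X)$. The primary dataset $\mathcal O_2$ contains $n_2$ independent draws of $(A,X,Y)$ from the same population. Thus the instrument acts in both samples but is recorded only in the first.

The potential outcomes are
$$
Y_a=g(a,X)+w(a,U)+\sigma(a,X)\eta,\qquad Y=Y_A. \tag{2.1}
$$
Here $U$ is an unmeasured confounder of any dimension, and $g$, $w$ and $\sigma\ge0$ are unknown. The treatment satisfies one of
$$
\text{(B)}\quad A=1\{V\le v_Z(X)\},\qquad\qquad \text{(C)}\quad A=h(Z,X,V), \tag{2.2}
$$
where the rank $V$ is uniform on $(0,1)$ and $h$ is continuous and strictly increasing in $V$.

**Assumption 1.** $(U,V)$, $\eta$ and $(Z,X)$ are mutually independent, and $\eta\sim N(0,1)$.

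The variables $U$ and $V$ may be dependent, and $w(a,U)-w(a',U)$ may vary between individuals. With $\sigma=0$, case (B) is the separable generalized Roy model used by Carneiro et al. (2011). The last term of (2.1) adds heteroskedasticity of unknown form.

Fix a treatment level $a$. In case (C), put $v_z(x)=\mathrm{pr}(A\le a\mid Z=z,X=x)$. In both cases, put
$$
p(x)=\mathrm{pr}(Z=1\mid X=x),\qquad
\varrho(x)=\frac{\mathrm{pr}(Z=1\mid A=a,X=x)}{\mathrm{pr}(Z=0\mid A=a,X=x)} .
$$
The auxiliary data determine $p$, $v_0$, $v_1$ and $\varrho$. The confounding is described by the unknown function
$$
\varphi_a(v,\tau)=E\{e^{i\tau w(a,U)}\mid V=v\}.
$$

**Assumption 2.** The functions $p,v_0,v_1$ take values in $(0,1)$. They, $\varrho$, $g(a,\cdot)$ and $\sigma^2(a,\cdot)$ are twice continuously differentiable near $\mathcal X$, and $\varphi_a(v,\tau)$ is continuous in $v$. In case (C), $a$ ranges over an open interval on which $A$ has a positive conditional density given $(Z,X)$. This density and the preceding functions are jointly continuous in $a$ and their other arguments.

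A quantity is *identified* if it is the same for all structures that satisfy Assumptions 1–2 and produce the observed laws of $(Z,A,X)$ and $(A,X,Y)$.

## 3. Identification

### 3.1 Review of the control function projection

When means exist,
$$
E(Y\mid A=a,X=x)=g(a,x)+E\{w(a,U)\mid A=a,X=x\}.
$$
The proportionality assumption of Shuai et al. (2023) makes the last term a multiple of a function computed from $\mathcal O_1$. A known form for the treatment effect then separates the two terms. With $g$ unrestricted, conditional means cannot separate them, since $g$ can absorb the second term.

We therefore use the whole distribution. Given $(Z,A,X)=(z,a,x)$, the characteristic function of $w(a,U)$ is $k\{v_z(x),\tau\}$. In case (C), $k=\varphi_a$. In case (B),
$$
k(v,\tau)=\frac1v\int_0^v\varphi_1(u,\tau)\,du\quad(a=1),\qquad
k(v,\tau)=\frac1{1-v}\int_v^1\varphi_0(u,\tau)\,du\quad(a=0). \tag{3.1}
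$$
Averaging over the unrecorded instrument gives
$$
E(e^{i\tau Y}\mid A=a,X=x)=e^{i\tau g(a,x)-\tau^2\sigma^2(a,x)/2}\;
\frac{k\{v_0(x),\tau\}+\varrho(x)k\{v_1(x),\tau\}}{1+\varrho(x)} . \tag{3.2}
$$

### 3.2 Identification using the auxiliary dataset

The next assumption concerns only the law of $(Z,A,X)$.

**Assumption 3.** There are a nonempty connected open set $\Omega\subset(0,1)^2$ and a $C^2$ map $\xi:\Omega\to\mathcal X$ such that:

(i) $v_0\{\xi(s,t)\}=s$ and $v_1\{\xi(s,t)\}=t$;

(ii) the two coordinate projections of $\Omega$ intersect;

(iii) neither partial derivative of $\varrho\circ\xi$ vanishes on a nonempty open set.

Write $\mathcal V$ for the union of the two projections, which is an open interval. Condition (i) holds near any interior point of $\mathcal X$ at which $v_0$ and $v_1$ have linearly independent gradients. For a binary treatment, it says that the shares of always-takers and compliers can be varied separately.

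**Example 1 (Binary treatment).** If $p$ is constant, then $\varrho$ is proportional to $t/s$ for $a=1$ and to $(1-t)/(1-s)$ for $a=0$. Hence (iii) is automatic. Suppose also that $v_z(x)=\mathrm{expit}(x_1+zx_2)$ on $[-b,b]\times[c_1,c_2]$, with $0\le c_1<c_2$. Then (i) holds, and (ii) holds if $c_1<2b$. The instrument may therefore be arbitrarily weak. If $x_1$ ranges over $\mathbb R$, then $\mathcal V=(0,1)$.

**Example 2 (Continuous treatment).** Let $p$ be constant and $A=X_1+ZX_2+e$, with $\mathcal X=\mathbb R\times[c_1,c_2]$. Suppose that $e$ has a positive $C^2$ density that is constant on no interval. Then Assumption 3 holds at every $a$, with $\mathcal V=(0,1)$. This first stage has the additive form used in Corollary 1 of Shuai et al. (2023).

**Theorem 1.** *Suppose that Assumptions 1–2 hold and that Assumption 3 holds at level $a$. Let $x\in\mathcal X$ satisfy $v_0(x),v_1(x)\in\mathcal V$. Then the following are identified:*

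*(a) the law of $Y_a$ given $(V,X)=(v,x)$, for every $v\in\mathcal V$;*

*(b) the law of $Y$ given $(Z,A,X)=(z,a,x)$, for $z=0,1$.*

*If $\mathcal V=(0,1)$, the joint law of $(Y_a,X)$ is identified.*

Part (b) recovers what would have been observed at $(a,x)$ had the primary study recorded the instrument.

**Corollary 1.** *Let the treatment be binary, let Assumptions 1–3 hold for $a=0,1$ with the same $\Omega$, and let $w(0,U)$ and $w(1,U)$ have finite means. For $x$ as in Theorem 1, the marginal treatment effect $E(Y_1-Y_0\mid V=v,X=x)$ is identified for almost every $v\in\mathcal V$. So is the local average treatment effect at $x$, if $v_0(x)\ne v_1(x)$. If $\mathcal V=(0,1)$, then $E(Y_1-Y_0\mid X)$ and the joint law of $(Z,A,X,Y)$ are identified.*

To see where the information comes from, take $a=1$ in Example 1. Equation (3.2) becomes
$$
e^{-i\tau g+\tau^2\sigma^2/2}\,E\{Ae^{i\tau Y}\mid X=\xi(s,t)\}
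=(1-p)\int_0^s\varphi_1(u,\tau)\,du+p\int_0^t\varphi_1(u,\tau)\,du .
$$
The right side is a function of $s$ plus a function of $t$. A double difference therefore removes the unknown confounding law, in the spirit of Bonhomme (2012). The difficulty is to prove that, whatever $\varphi_1$ is, no essentially different pair $(g,\sigma^2)$ fits the data. The next theorem does this for general weights.

**Theorem 2.** *Let $\Omega\subset\mathbb R^2$ be connected and open, with intersecting projections whose union is $\mathcal V$. Let $\varrho>0$ be a $C^2$ function on $\Omega$, neither of whose partial derivatives vanishes on a nonempty open set. Let*
$$
Q(s,t;\tau)=\sum_{j=1}^d\delta_j(s,t)(i\tau)^j
$$
*have real $C^2$ coefficients $\delta_j$. Let $k(v,\cdot)$ and $\tilde k(v,\cdot)$, $v\in\mathcal V$, be any characteristic functions. If*
$$
\tilde k(s,\tau)+\varrho(s,t)\tilde k(t,\tau)=e^{Q(s,t;\tau)}\{k(s,\tau)+\varrho(s,t)k(t,\tau)\} \tag{3.3}
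$$
*on $\Omega\times\mathbb R$, then $Q$ does not depend on $(s,t)$, and $\tilde k=e^Qk$ on $\mathcal V\times\mathbb R$.*

No part of Assumption 3 can simply be omitted.

**Proposition 1.** *Let the treatment be binary. For each first stage below, two structures satisfying Assumptions 1–2 produce the same observed laws but have local average treatment effects of opposite signs at some $x$.*

*(a) A single index: $p=1/2$ and $v_z(x)=\Phi\{m(x)+z\}$, where $m$ is smooth and bounded and $\Phi$ is the normal distribution function.*

*(b) No overlap: $p=1/2$ and $(v_0,v_1)=X$ is uniform on a product of disjoint compact subintervals of $(0,1)$.*

*(c) Degenerate odds: $(v_0,v_1)=X$ is uniform on $[1/4,3/4]^2$ and $p=v_0/(v_0+v_1)$.*

## 4. Estimation

This section concerns a binary treatment. Put $n=\min(n_1,n_2)$, and let $\mathbb P_1$ and $\mathbb P_2$ denote averages over the two datasets.

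Our first estimator needs no rank condition on the outcome distribution. Let $\mathcal X$ be compact. Let $\Theta$ be a class of structures $\theta=(p,v_0,v_1,g,\sigma^2,\varphi_0,\varphi_1)$ that satisfy Assumptions 1–2. Suppose that $\Theta$ contains the truth and is compact under locally uniform convergence. With $\mu$ a standard normal measure on $(u,\tau)$, let $\hat\theta$ minimize over $\Theta$ the integrated conditional moment criterion (Bierens, 1982)
$$
\begin{aligned}
D_n(\theta)=\int\Big(&\sum_{z,a}\Big|\mathbb P_1\big[\{1(Z=z,A=a)-\mathrm{pr}_\theta(z,a\mid X)\}e^{iu^{\mathrm T}X}\big]\Big|^2\\
&+\sum_a\Big|\mathbb P_2\big[\{1(A=a)e^{i\tau Y}-E_\theta(1(A=a)e^{i\tau Y}\mid X)\}e^{iu^{\mathrm T}X}\big]\Big|^2\Big)\,d\mu .
\end{aligned}
$$

Our second estimator has a closed form. Suppose that $X\in\mathbb R^2$, that $p$ and $\sigma(a,\cdot)$ are constant, and that $(s,t)=(v_0,v_1)$ has a nonsingular Jacobian at $x$. Use $(s,t)$ as local coordinates, and define
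$$
q=1-p,\qquad r=qs+pt,\qquad Lf=\partial_s\partial_tf+(p\,\partial_sf+q\,\partial_tf)/r .
$$
Let $\kappa_j$ be the $j$th cumulant of $Y$ given $A=1$ and $X$. The selection term $b=\kappa_1-g(1,\cdot)$ satisfies
$$
\begin{pmatrix}\partial_t\kappa_2&\partial_s\kappa_2\\ \partial_t\kappa_3&\partial_s\kappa_3\end{pmatrix}
\begin{pmatrix}\partial_sb\\ \partial_tb\end{pmatrix}
=-\begin{pmatrix}L\kappa_3/3\\ (L\kappa_4+6\,\partial_s\kappa_2\,\partial_t\kappa_2)/4\end{pmatrix}, \tag{4.1}
$$
and
$$
E(Y_1\mid V=s,X=x)=\kappa_1+r\,\partial_sb/q. \tag{4.2}
$$
For $Y_0$, condition on $A=0$ and use the coordinates $(1-s,1-t)$. This suggests three steps.

**Step 1.** From $\mathcal O_1$, estimate $p$ by the sample proportion. Estimate $v_0,v_1$ and their first two derivatives at $x$ by local polynomial regression.

**Step 2.** From $\mathcal O_2$, estimate $E(Y^j\mid A=a,X=x)$, $j\le4$, and their first two derivatives in the same way.

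**Step 3.** Substitute into (4.1) and (4.2) for each treatment level, and take the difference.

**Theorem 3.** *Suppose that Assumptions 1–2 hold and $n\to\infty$.*

*(a) Let $\mathcal X$ and $\Theta$ be as above, and let Assumption 3 hold at level $a$. For $(v,x)$ as in Theorem 1, the law of $Y_a$ given $(V,X)=(v,x)$ under $\hat\theta$ converges weakly, in probability, to the true law.*

*(b) In the setting of the second estimator, suppose that the matrix in (4.1) is nonsingular at $x$ for both treatment levels. Suppose that near $x$ the density of $X$ is continuous and positive, $E(Y^8\mid A,X)$ is bounded, and the regression functions in Steps 1–2 have Hölder smoothness $\beta>2$. With bandwidth $n^{-1/(2\beta+2)}$, the three-step estimator of the marginal treatment effect at $\{v_0(x),x\}$ has error $O_p\{n^{-(\beta-2)/(2\beta+2)}\}$.*

We do not claim that this rate is optimal.

## 5. Extension

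### 5.1 Multivalued instruments

Let $Z\in\{0,\dots,K\}$, with all conditional probabilities positive. Define $v_z$ as before, and let $\varrho_z$ be the odds of $Z=z$ against $Z=0$ given $(A,X)=(a,x)$. Two covariates still suffice for a generic first stage, however large $K$ is.

**Theorem 4.** *For each $K\ge1$ there is a nonzero polynomial $\mathcal D$ in the partial derivatives of order at most $12(K+1)$ of $(v_0,\dots,v_K,\varrho_1,\dots,\varrho_K)$ with the following property.*

*Consider structures satisfying Assumptions 1–2 in which these functions are $C^\infty$, and $k(v,\tau)$ is $C^\infty$ in $v$ for each $\tau$. Let $\mathcal X_0\subset\mathcal X\subset\mathbb R^2$ be connected and open, with $\mathcal D\ne0$ on a dense subset of $\mathcal X_0$. Then, within this class, the law of $Y_a$ given $(V,X)=(v,x)$ is identified for all $x\in\mathcal X_0$ and $v\in\bigcup_zv_z(\mathcal X_0)$.*

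The generic condition concerns only the auxiliary data, not the confounders. Unlike Theorem 1, this result does not guarantee that completely randomized instruments are covered.

### 5.2 Discrete outcomes

Model (2.1) is unsuitable for a binary outcome. If covariates do not modify the effect, a restriction on means can replace it.

**Proposition 2.** *In case (B), let $p$ be constant, let $V$ be independent of $(Z,X)$, and let $v_0,v_1$ be continuous and satisfy Assumption 3(i)–(ii). In place of (2.1), suppose that $E(Y_a\mid V,Z,X)=c(X)+\mu_a(V)$, with $\mu_a$ continuous and integrable. Then $\Delta=\mu_1-\mu_0$ satisfies*
$$
\partial_s\partial_t\,\mathrm{cov}\{A,Y\mid X=\xi(s,t)\}=-p(1-p)\{\Delta(s)+\Delta(t)\},
$$
*and within this model $\Delta$ is identified on $\mathcal V$.*

## 6. Discussion

In the separable model, suitable variation in two covariates can replace joint observation of the instrument and the outcome. The effect may be heterogeneous and of unknown form, and the treatment may be binary.

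Our assumptions and those of Shuai et al. (2023) are not nested, since they need no covariates and allow outcome noise that is only mean independent. Assumption 1 is substantive: covariates may change the shape of the outcome distribution only through selection and the normal noise. The identifying information lies in higher-order features of that distribution, so large samples are likely to be needed. We have not studied finite-sample performance. Optimal rates, confidence intervals, and models in which covariates rescale $w(a,U)$ remain open.

## Supplementary Material

### S1. A lemma

Below, "nearly all $\tau$" means all but countably many real $\tau$. Every exponent is a polynomial in $i\tau$ with real coefficients and zero constant term.

**Lemma 1.** *(a) Let $\mathcal U\subset\mathbb C^N$ be a subspace of dimension less than $N/2$, and let the exponents $Q_1,\dots,Q_N$ be linearly independent over $\mathbb Q$. For nearly all $\tau$, there is no $u\in\mathcal U$ with all coordinates nonzero and $(e^{Q_j(\tau)}u_j)_j\in\mathcal U$.*

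*(b) Let $\mathcal U$ be a finite-dimensional space of continuous complex functions on an open interval. Suppose that some coefficient of the exponent $Q(s;\tau)$ is continuous and strictly monotone in $s$. For nearly all $\tau$, the only $u\in\mathcal U$ with $e^{Q(\cdot;\tau)}u\in\mathcal U$ is $u=0$.*

*Proof.* (a) We may assume that no coordinate vanishes identically on $\mathcal U$. The $N$ ratios $\tilde u_j/u_j$ are rational functions on $\mathcal U\times\mathcal U$, which has dimension less than $N$. They therefore satisfy a nonzero polynomial relation $P=0$.

Each exceptional $\tau$ is a zero of $P(e^{Q_1(\tau)},\dots,e^{Q_N(\tau)})$. By rational independence, this is a nontrivial combination of exponentials of polynomials whose pairwise differences are nonconstant. Such exponentials are linearly independent. The combination is thus a nonzero entire function, and has countably many zeros.

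(b) A nonzero $u$ has no zeros on some subinterval with rational endpoints. In each subinterval with rational endpoints, choose $2\dim\mathcal U+1$ points at which the monotone coefficient takes rationally independent values. Apply (a) to each of these countably many configurations. ∎

### S2. Proof of Theorem 2

We suppress $\tau$. A *rectangle* is a product $I\times J\subset\Omega$ of open intervals. Since $\Omega$ is connected, any two rectangles are joined by a finite chain of intersecting rectangles.

**Step 1: $Q$ is additive on rectangles.** Suppose that $\partial_s\partial_t\delta_j$ has no zero on some rectangle $I\times J$. For a nonzero integer array $(n_{lm})_{l,m\le5}$, consider the function $\sum_{l,m}n_{lm}\delta_j(s_l,t_m)$ on $I^5\times J^5$. Its mixed derivative in $(s_l,t_m)$ is $n_{lm}\partial_s\partial_t\delta_j(s_l,t_m)$, so its zero set is closed and nowhere dense.

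By Baire's theorem, there is a $5\times5$ grid on which the 25 values of $\delta_j$ are rationally independent. The arrays $\{y_l+\varrho(s_l,t_m)y'_m\}$, with $y,y'\in\mathbb C^5$, form a space of dimension at most 10. For all small $\tau$, the array $k(s_l)+\varrho(s_l,t_m)k(t_m)$ has no zero entry. Thus (3.3) contradicts Lemma 1(a).

Hence $\partial_s\partial_tQ=0$, and $Q=Q_0(s)+Q_1(t)$ on each rectangle. Write $E_0=e^{Q_0}$ and $E_1=e^{Q_1}$. Equation (3.3) becomes
$$
\varrho(s,t)\{\tilde k(t)-E_0(s)E_1(t)k(t)\}=E_1(t)E_0(s)k(s)-\tilde k(s). \tag{S1}
$$

**Step 2: a dichotomy.** Suppose that $Q_0$ is nonconstant, and shrink $I$ so that one of its coefficients is strictly monotone. Fix finitely many $t_m\in J$, and take numbers $c_m=c_m(\tau)$ with $\sum c_m=\sum c_mE_1(t_m)=0$. The corresponding combination of (S1) has right side zero. Apply Lemma 1(b) to the span of the functions $\varrho(\cdot,t_m)$. For nearly all $\tau$,
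$$
\sum_mc_mE_1(t_m)k(t_m)\,\varrho(\cdot,t_m)=0,\qquad \sum_mc_m\tilde k(t_m)\,\varrho(\cdot,t_m)=0\quad\text{on }I. \tag{S2}
$$

If $Q_1(t_1)=Q_1(t_2)$, take $c=(1,-1)$ and let $\tau\to0$. This gives $\varrho(\cdot,t_1)=\varrho(\cdot,t_2)$ on $I$. By the hypothesis on $\partial_t\varrho$, the function $Q_1$ is therefore constant on no subinterval. Dividing (3.3) by $\varrho$ exchanges the roles of $s$ and $t$.

So on each rectangle, either $Q$ is constant, or both $Q_0$ and $Q_1$ are constant on no subinterval. Intersecting rectangles are of the same type, and hence all rectangles are.

In the first case $Q$ is constant on $\Omega$. Fix $\tau$ and put $\Delta=\tilde k-e^Qk$, so that $\Delta(s)=-\varrho(s,t)\Delta(t)$. Define $\operatorname{sgn}y=y/|y|$ and $\operatorname{sgn}0=0$. Then
$$
\operatorname{sgn}\Delta(s)=-\operatorname{sgn}\Delta(t)\quad\text{on }\Omega. \tag{S3}
$$
Both sides are constant on each rectangle, so they equal a single constant $\zeta$ on $\Omega$. A point common to the two projections gives $\zeta=-\zeta$. Hence $\Delta=0$ on $\mathcal V$, as required.

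It remains to exclude the second case, which we now assume.

**Step 3: $\varrho$ factorizes.** We show that $\partial_s\partial_t\log\varrho=0$. Consider rectangles on which $Q_0$ and $Q_1$ each have a strictly monotone coefficient. Their union is dense, so by continuity it suffices to treat one of them. Suppose that on it
$$
\varrho(s_1,t_1)\varrho(s_2,t_2)\ne\varrho(s_1,t_2)\varrho(s_2,t_1).
$$
Restrict $\tau$ to an interval about zero on which $k(t_1)$, $k(s_1)$ and $k(s_2)$ do not vanish.

Take any third point $t_3\in J$. For nearly all $\tau$, the three numbers $E_1(t_m)$ are distinct, so all three $c_m$ in (S2) can be taken nonzero. The three functions $\varrho(\cdot,t_m)$ span at least two dimensions, so the two relations in (S2) are proportional. Using continuity in $\tau$, we obtain for every $t\in J$
$$
\tilde k(t)=\gamma E_1(t)k(t),\qquad \gamma=\frac{\tilde k(t_1)}{E_1(t_1)k(t_1)} .
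$$

The left side of (S1) is now $\varrho(s,t)E_1(t)k(t)\{\gamma-E_0(s)\}$. Put $e_l=E_0(s_l)$ and $R(t)=\varrho(s_1,t)/\varrho(s_2,t)$, which is nonconstant. Eliminating $k(t)$ between the equations at $s_1$ and $s_2$ gives
$$
(\gamma-e_2)\{E_1(t)e_1k(s_1)-\tilde k(s_1)\}=R(t)(\gamma-e_1)\{E_1(t)e_2k(s_2)-\tilde k(s_2)\}.
$$
Thus $E_1u\in\mathrm{span}(1,R)$, where
$$
u=(\gamma-e_2)e_1k(s_1)-R\,(\gamma-e_1)e_2k(s_2)\in\mathrm{span}(1,R).
$$
By Lemma 1(b), $u=0$ for nearly all $\tau$ in our interval, so $e_1=\gamma=e_2$. This is impossible because $Q_0(s_1)\ne Q_0(s_2)$.

Consequently, on every rectangle $\varrho=\alpha_1(t)/\alpha_0(s)$ for positive $C^2$ functions $\alpha_0,\alpha_1$. They are unique up to a common positive factor, and each is constant on no subinterval.

**Step 4: the local solutions.** Fix a rectangle and a point $(s_0,t_0)$ in it. Redefine $Q_0,Q_1$ so that $Q=Q(s_0,t_0)+Q_0+Q_1$ with $Q_0(s_0)=Q_1(t_0)=0$. Put $u_0=\alpha_0k$ on $I$ and $u_1=\alpha_1k$ on $J$.

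By (3.3), $E_0E_1(u_0+u_1)$ is a function of $s$ plus a function of $t$. Writing $\nabla$ for a difference between two values of the relevant argument, we have
$$
\nabla(E_0u_0)\,\nabla E_1+\nabla E_0\,\nabla(E_1u_1)=0 .
$$
For nearly all $\tau$, both $E_0$ and $E_1$ are nonconstant. Separating variables gives numbers $D,C_0,C_1$, depending on $\tau$, such that
$$
\alpha_0(s)k(s)=D+C_0e^{-Q_0(s)},\qquad \alpha_1(t)k(t)=-D+C_1e^{-Q_1(t)}. \tag{S4}
$$

Let $\tau\to0$. Then
$$
C_0(e^{-Q_0(s)}-1)\to\alpha_0(s)-\alpha_0(s_0),\qquad C_1(e^{-Q_1(t)}-1)\to\alpha_1(t)-\alpha_1(t_0).
$$
So $|C_0|,|C_1|\to\infty$, whereas $C_0+C_1=u_0(s_0)+u_1(t_0)$ is bounded. Hence $C_1/C_0\to-1$ and
$$
-C_0\{Q_0(s)+Q_1(t)\}\to\{\alpha_0(s)-\alpha_0(s_0)\}-\{\alpha_1(t)-\alpha_1(t_0)\}.
$$

Let $j$ be the least index for which $\delta_j$ is nonconstant on the rectangle. Then $(Q_0+Q_1)/(i\tau)^j\to\delta_j-\delta_j(s_0,t_0)$. Evaluating at a point where this limit is nonzero shows that $C_0(i\tau)^j$ has a finite real limit. That limit is nonzero because $\alpha_0-\alpha_1$ is nonconstant. Therefore
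$$
\delta_j(s,t)=c\{\alpha_0(s)-\alpha_1(t)\}+\text{constant},\qquad c\ne0. \tag{S5}
$$
The index $j$ and the sign of $c$ agree on intersecting rectangles, and hence on all rectangles.

**Step 5: overlap gives a contradiction.** There are rectangles $I\times J$ and $I'\times J'$ for which $G=I\cap J'$ is nonempty. Take $\alpha_0,Q_0,C_0,D,c$ from the first, and $\alpha_1,Q_1,C_1,D',c'$ from the second. Put $\lambda=\alpha_0/\alpha_1>0$ on $G$. Both formulas in (S4) describe $k$ on $G$, so
$$
D+C_0e^{-Q_0(v)}=\lambda(v)\{-D'+C_1e^{-Q_1(v)}\},\qquad v\in G. \tag{S6}
$$
This holds with $C_0C_1\ne0$ for nearly all small $\tau$. By (S5), the $j$th coefficient of $Q_0-Q_1$ is $c\alpha_0+c'\alpha_1$ plus a constant, where $cc'>0$.

Shrink $G$ so that either $\lambda$ is constant or its derivative has no zero. Let a dot denote differentiation in $v$ in the first case, and in the coordinate $\lambda$ in the second. Shrink $G$ again so that $\dot Q_0$ and $\dot Q_1$ are nonzero polynomials in $\tau$, each of constant degree on $G$. These degrees are positive and are at least those of $\ddot Q_0$ and $\ddot Q_1$, respectively.

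Differentiate (S6) once in the first case and twice in the second. This gives $C_0P_0e^{-Q_0}=C_1P_1e^{-Q_1}$, where
$$
(P_0,P_1)=(\dot Q_0,\ \lambda\dot Q_1)\qquad\text{or}\qquad
(P_0,P_1)=\big(\dot Q_0^2-\ddot Q_0,\ \lambda(\dot Q_1^2-\ddot Q_1)-2\dot Q_1\big).
$$
In both cases $P_0$ and $P_1$ are nonzero polynomials in $\tau$. Comparing two points $v,v'\in G$ shows that
$$
\exp\{(Q_0-Q_1)(v)-(Q_0-Q_1)(v')\}
$$
agrees with a rational function for uncountably many $\tau$, and hence for all $\tau$. Its exponent must be constant in $\tau$, and so equals zero. Thus $Q_0-Q_1$ and $P_1/P_0$ do not depend on $v$.

In the second case $\dot Q_0=\dot Q_1$, so $P_1/P_0\to\lambda(v)$ as $\tau\to\infty$. Then $\lambda$ is constant, a contradiction. In the first case $(c\lambda+c')\alpha_1$ is constant with $c\lambda+c'\ne0$. Then $\alpha_1$ is constant on $G$, again a contradiction. ∎

### S3. Proofs of Theorem 1, Corollary 1 and Proposition 1

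*Theorem 1.* Mark an observationally equivalent structure with tildes. By continuity, the two structures have the same $v_0,v_1,\varrho$ on $\mathcal X$, and the right sides of (3.2) agree at every $x\in\mathcal X$. Put
$$
Q(x;\tau)=i\tau(g-\tilde g)(a,x)-\tau^2(\sigma^2-\tilde\sigma^2)(a,x)/2 .
$$
Restricting to $x=\xi(s,t)$ gives (3.3). By Theorem 2, $\tilde k=e^{Q^*}k$ on $\mathcal V$ for a fixed exponent $Q^*$.

Now take any $x$ with $v_0(x),v_1(x)\in\mathcal V$. The mixture in (3.2) is nonzero for small $\tau$, so $Q(x;\cdot)=Q^*$. Hence $e^{i\tau g-\tau^2\sigma^2/2}k\{v_z(x),\tau\}$ is the same under both structures, which proves (b).

We also have $\tilde\varphi_a=e^{Q^*}\varphi_a$ on $\mathcal V$. This is immediate in case (C), and follows by differentiating the integrals in (3.1) in case (B). So $e^{i\tau g-\tau^2\sigma^2/2}\varphi_a(v,\tau)$ is the same under both structures, which proves (a). If $\mathcal V=(0,1)$, every $x$ qualifies, and we integrate over $v$. ∎

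*Corollary 1.* Take means in Theorem 1(a). Then average over $v$ between $v_0(x)$ and $v_1(x)$, or over $(0,1)$. The joint law follows from Theorem 1(b). ∎

*Proposition 1.* Take $Y_0=0$ and $\sigma=0$, and write $(s,t)=(v_0,v_1)$. Let $f$ be the logistic density, so $|f'|\le f$. We specify a function $H(v,y)$ with $H(0,\cdot)=0$, and give $w(1,U)$ the conditional density $\partial_vH(v,\cdot)$ given $V=v$. In each case below, this is a positive density, continuous in $v$, for small $|\epsilon|$. The subdensity of $w(1,U)$ on $\{A=1\}$, given $X$, is $(1-p)H(s,\cdot)+pH(t,\cdot)$.

(a) Fix $x_0$. Let $\Lambda$ be smooth with compact support in $(0,1)$, and equal to $\cos[\pi\{\Phi^{-1}(v)-m(x_0)\}]$ on the ranges of $v_0$ and $v_1$. Take $H=vf(y)-\epsilon\Lambda(v)f'(y)$ and $g=0$. Since $\Lambda(s)+\Lambda(t)=0$, the observed laws do not depend on $\epsilon$. The local average effect at $x_0$ is $-2\epsilon/(t-s)$.

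(b) Let $\chi$ be smooth on $[0,1]$, equal to $1$ on the range of $s$ and to $-1$ on that of $t$. Take $H=\int_0^vf\{y-\epsilon\chi(v)u\}\,du$ and $g(1,x)=\epsilon(t-s)/2$. Among the treated, $Y$ is a logistic variable plus an independent uniform variable with endpoints $\pm\epsilon(s+t)/2$. The local average effect is $-\epsilon st/(t-s)$.

(c) Take $H=vf(y-\epsilon v)$ and $g(1,x)=-\epsilon(s+t)/2$. Among the treated, $Y$ is an equal mixture of logistic laws centered at $\pm\epsilon(t-s)/2$. For $s\ne t$, the local average effect is $\epsilon(s+t)/2$.

In each case $\epsilon$ and $-\epsilon$ give the same observed laws. ∎

### S4. Proof of Theorem 3

(a) For each $(u,\tau)$, the functions averaged in $D_n$ are bounded and continuous in $\theta$. The uniform law of large numbers on the compact set $\Theta$, with dominated convergence, gives $\sup_\Theta|D_n-D|\to0$ in probability. Here $D$ is the continuous population criterion.

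By uniqueness of Fourier transforms, $D(\theta)=0$ exactly when $\theta$ reproduces the observed laws. The distance from $\hat\theta$ to this zero set therefore tends to zero in probability. The target law is continuous in $\theta$ by Lévy's continuity theorem, and is constant on the zero set by Theorem 1. This proves (a).

(b) Let $\psi$ be the cumulant series of $Y-g(1,X)$ given $A=1$ and $X$, taken to fourth order. Its cumulants are $c_1=b$ and $c_j=\kappa_j$ for $j\ge2$. Because $p$ and $\sigma$ are constant, each coefficient of $re^\psi$ is a function of $s$ plus a function of $t$. Therefore $L\psi+\partial_s\psi\,\partial_t\psi=0$ to fourth order, that is,
$$
Lc_j+\sum_{l=1}^{j-1}\binom jl\partial_sc_l\,\partial_tc_{j-l}=0\qquad(j\le4).
$$
The cases $j=3,4$ are (4.1). Differentiating
$$
rb=q\,E\{w(1,U)1(V\le s)\}+p\,E\{w(1,U)1(V\le t)\}
$$
in $s$ gives (4.2), for the continuous version of the conditional mean. Replacing $V$ by $1-V$ handles $Y_0$.

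By the two nonsingularity conditions, the target is locally a smooth function of $p$ and of the derivatives of order at most two estimated in Steps 1–2. For two covariates with a continuous positive density, bounded conditional variance and Hölder smoothness $\beta$, local polynomials of degree $\lceil\beta\rceil-1$ estimate these derivatives with error $O_p\{n^{-(\beta-2)/(2\beta+2)}\}$ (Stone, 1980). The mean value theorem completes the proof. ∎

### S5. Proofs of Theorem 4 and Proposition 2

*Theorem 4.* Put $\varrho_0=1$, $M=6(K+1)$ and $N=2M$. Let $F(\varrho,y)$ be a polynomial with integer coefficients in $\varrho_1,\dots,\varrho_K$ and $y\in\mathbb C^M$. We first establish the following claim.

*Claim.* There is a nonzero polynomial $\mathcal D_F$ in the first-stage derivatives of order at most $N$ with this property. Suppose that $\mathcal D_F\ne0$ on a dense subset of $\mathcal X_0$, that each $y_l(x)$ is a smooth function of one prescribed index $v_{z(l)}(x)$, and that $F\{\varrho(x),y(x)\}=0$ on $\mathcal X_0$. Then at each $x$, and for each $z\ge1$, $F$ vanishes identically as a polynomial in $\varrho_z$ alone.

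Suppose that the conclusion fails for some $z$. Let $m\ge1$ be least such that $\partial^mF/\partial\varrho_z^m$ is not identically zero along $\mathcal X_0$. Then $G=\partial^{m-1}F/\partial\varrho_z^{m-1}$ vanishes along $\mathcal X_0$, and $\partial G/\partial\varrho_z\ne0$ on a nonempty open set.

On that set, differentiate $G=0$ repeatedly in $x$. This expresses the $(N+1)(N+2)/2-1$ derivatives of $\varrho_z$ of orders $1$ to $N$ as fixed rational functions. Their arguments are the remaining first-stage derivatives and the $M(N+1)$ one-variable derivatives, of orders $0$ to $N$, of the functions $y_l$.

Since $(N+1)(N+2)/2-1>M(N+1)$, these rational functions are algebraically dependent over the field generated by the remaining first-stage derivatives. So a nonzero polynomial in the first-stage derivatives, depending only on $F$, $z$ and $m$, vanishes on the open set. Taking $\mathcal D_F$ to be the product over the finitely many pairs $(z,m)$ proves the claim.

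Now take two observationally equivalent structures, and define $Q$ as in Section S3. For fixed $\tau$, put $u_j=\sum_z\varrho_zk(v_z,j\tau)$ for $j=1,2,3$, and define $\tilde u_j$ likewise. Then $\tilde u_j=e^{Q(x;j\tau)}u_j$. As $Q$ is quadratic, $Q(x;3\tau)+3Q(x;\tau)=3Q(x;2\tau)$. Therefore
$$
F_1=\tilde u_3\tilde u_1^3u_2^3-u_3u_1^3\tilde u_2^3=0 .
$$
Let $F_2=\sum_z\varrho_zy_z$. Define $\mathcal D$ as the product of $\mathcal D_{F_1}$, $\mathcal D_{F_2}$ and the Jacobians of $(v_0,v_z)$ for $z\ge1$.

Fix $x$, $z\ge1$ and a small $\tau$. Regard $R_j=\tilde u_j/u_j$ as a rational function of $\varrho_z$, of degree at most one. The claim gives $R_3=(R_2/R_1)^3$, so $R_3$ is constant. Comparing its values at $\varrho_z(x)$ and at infinity yields
$$
\tilde k\{v_z(x),3\tau\}=e^{Q(x;3\tau)}k\{v_z(x),3\tau\}.
$$
Subtraction gives the same equation for $z=0$.

Hence $Q(x;\cdot)$ is constant on the level sets of both $v_0$ and $v_1$. The gradients of its coefficients vanish on a dense set, so $Q$ is constant on $\mathcal X_0$. For every $\tau$, we may now apply the claim to $F_2$ with $y_z=(\tilde k-e^Qk)(v_z,\tau)$. It gives $y_z=0$ for $z\ge1$, and hence for $z=0$. Each $v_z(\mathcal X_0)$ is a nondegenerate interval, and the proof ends as in Section S3. ∎

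*Proposition 2.* Put $q=1-p$, $r=qs+pt$ and $T(v)=\int_0^v\Delta$. At $x=\xi(s,t)$,
$$
E(AY\mid x)=rc(x)+q\int_0^s\mu_1+p\int_0^t\mu_1,\qquad
E(Y\mid x)=c(x)+\int_0^1\mu_0+qT(s)+pT(t).
$$
So the covariance is an additive function of $(s,t)$ minus $r\{qT(s)+pT(t)\}$. This gives the stated derivative. The difference of two solutions satisfies (S3), and therefore vanishes on $\mathcal V$. ∎
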